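# Limits of angle-wise stability of stochastic gradient descent for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemire Paquin, Chaib-draa and Giguère bound the uniform stability of stochastic gradient descent (SGD) with respect to the normalized loss, provided that the norm $K$ of the initial point exceeds the sum $\tau$ of the learning rates. We study how far this result can be improved. We consider logistic regression on $n\ge\tau$ examples in the unit ball of $\mathbb R^d$, $d\ge3$, with constant learning rate $\lambda\le1$ and batch size $B$. For a fixed initial point, their condition is necessary up to an additive constant: if $K\le\tau-1$, the trivial stability bound is tight. For any random initial point of norm at most one, we prove a lower bound of order $\min\{1,(\tau/n)\sqrt{B/(\lambda d)}\}$ once $\tau$ exceeds a multiple of $d$, both up to logarithmic factors. A point drawn uniformly from the unit sphere attains this rate on every training set, provided that $\lambda\tau/B$ is at most an absolute constant. Thus, in this range and for fixed $\tau$, larger learning rates and smaller batches improve angle-wise stability by a square-root law.

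*Keywords:* Stability, Lower bounds, Stochastic gradient descent, Normalized loss

## 1. Introduction

The predictions of a linear classifier depend only on the direction of its weight vector. Lemire Paquin et al. (2023) therefore proposed to measure algorithmic stability (Bousquet and Elisseeff, 2002) after normalizing the weights. One of their aims was to understand in what sense large learning rates can be good for stability, which the Euclidean analysis of Hardt et al. (2016) does not explain.

For logistic regression, their Theorem 4.3 gives a bound of order $B\tau/(n(K-\tau))$ when $K>\tau$. This hypothesis is restrictive. It forces the output to correlate positively with the initial point $w_0$, so SGD cannot even fit a training set made of copies of the positive example $-w_0/\|w_0\|$. Moreover, the bound depends on the learning rate only through $\tau$, so it cannot separate a few large steps from many small ones.

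We ask what is true for initial points of ordinary size. The answer depends on how close to the origin a training set can bring the output. Our lower bounds construct training sets that erase the initial point. Our upper bound shows that, in the range we consider, no training set can erase a random initial direction without also injecting sampling noise, which keeps the output away from the origin.

We prove the following, for $d\ge3$, $\lambda\le1$, $T$ steps and $\tau=\lambda T\le n$.

1) For a fixed initial point with $K\le\tau-1$, the stability has order $\min\{1,BT/n\}$. This is just the order of the probability that the replaced example is sampled. In addition, every deterministic algorithm that handles nearly identical examples correctly has stability at least of order $1/\sqrt{\min\{n,d\}}$, and this is sharp.

2) For any initial distribution in the unit ball, the stability is at least of order $\min\{1,(\tau/n)\sqrt{B/(\lambda d)}\}$ once $\tau\gtrsim d$, up to explicit logarithmic factors.

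3) For a uniformly random initial direction, $K\le1$ and $\lambda\lesssim\sqrt{B/T}$, the stability is at most of order $(\tau/n)\big(1/K+\sqrt{B/(\lambda d)}\big)$. When both 2) and 3) apply and $K^2/d^2\le\lambda/B\le K^2/d$, the bounds agree up to absolute constants.

## 2. Related work

For smooth convex Lipschitz losses, Hardt et al. (2016) prove Euclidean stability of order $\tau/n$. Zhang et al. (2022) study the tightness of this bound, and Nikolakakis et al. (2023) prove matching generalization bounds for all data-independent batch schedules. In these worst-case rates the ratio $\lambda/B$ plays no role. The closest work to ours is Lemire Paquin et al. (2023). Ma et al. (2026) also analyze stability on the sphere, for networks homogeneous of degree greater than two and learning rates whose effective size decays like $1/t$. We know of no earlier lower bound of the kind proved here.

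The scale $\sqrt{\lambda d/B}$ is familiar from Ornstein–Uhlenbeck approximations of SGD near a minimum (Mandt et al., 2017; Jastrzębski et al., 2017). Dieuleveut et al. (2020) obtain rigorous expansions of the stationary distribution under strong convexity. Hoffer et al. (2017) observe empirically that the learning rate and the batch size govern the growth of the weights. Uniform stability calls for a different estimate: a negative moment of the discrete iterate, at a finite time, with constants that do not depend on the training set.

Our proof of that estimate adapts the integration by parts formulas of Driver (1997) and Wang (2014) for diffusions. From Wang we take the idea of perturbing the noise so that the trajectory is shifted along a prescribed path. The new difficulty is that sampling noise is discrete, depends on the state and may be degenerate.

Our bound for deterministic algorithms is a quantitative relative of the impossibility theorem of Chichilnisky (1980) on continuous aggregation of directions. Combining a fixed point with concentration is an idea used by Azrieli and Shmaya (2013) for games. Chase et al. (2023) use fixed points to prove limits on replicable learning.

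## 3. Preliminaries

Throughout, $d\ge3$. The letters $c,C$ denote positive absolute constants, and $\asymp$ and $O(\cdot)$ hide only such constants. Matrix norms are operator norms.

We identify a labelled example $(x,y)$, where $\|x\|\le1$ and $y=\pm1$, with $z=yx$. The loss is $l(w,z)=\ell(\langle w,z\rangle)$ with $\ell(s)=\ln(1+e^{-s})$, and $L_S$ is its average over $S=(z_1,\dots,z_n)$. The functions $p=-\ell'$ and $q=\ell''$ satisfy

$$\tfrac12e^{-|s|}\le p(s)\le1,\qquad \tfrac14e^{-|s|}\le q(s)\le\tfrac14,\qquad |q'|\le q. \tag{1}$$

Fix $0<\lambda\le1$ and put

$$\tau=\lambda T,\qquad \eta=\lambda/B.$$

A *slot* is a pair $a=(t,b)$ with $0\le t<T$ and $1\le b\le B$. Each slot draws an independent uniform index in $\{1,\dots,n\}$ and holds the corresponding example $x_a$. SGD starts from a point $w_0$ that is independent of the data and of the indices, and iterates

$$w_{t+1}=w_t+\eta\sum_{b=1}^B p(\langle w_t,x_{t,b}\rangle)\,x_{t,b}.$$

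The Jacobian of this step is $I-A_t$, where $A_t=\eta\sum_bq_{t,b}\,x_{t,b}x_{t,b}^\top$ and $q_{t,b}=q(\langle w_t,x_{t,b}\rangle)$. Since $A_t\succeq0$ and $\operatorname{tr}A_t\le\lambda/4$, every step is 1-Lipschitz. Consequently,

$$\text{changing the content of one slot moves } w_T \text{ by at most } 2\eta. \tag{2}$$

Write $\hat w=w/\|w\|$, with $\hat0$ an arbitrary fixed unit vector. For $\alpha>0$, the normalized loss is $l^\alpha(w,z)=l(\alpha\hat w,z)$.

**Definition 3.1** (Lemire Paquin et al., 2023). The uniform stability of an algorithm with respect to $l^\alpha$ is

$$\epsilon^\alpha_{uni}=\sup_{S,S',z}\mathbb E\,|l^\alpha(w,z)-l^\alpha(w',z)|.$$

Here $S$ and $S'$ differ in one example, and $w,w'$ are the outputs on $S,S'$ with the same internal randomness.

Since $\ell$ is 1-Lipschitz and $\ell(-s)-\ell(s)=s$,

$$\frac\alpha2\sup_{S,S',z}\mathbb E|\langle\hat w-\hat w',z\rangle|\ \le\ \epsilon^\alpha_{uni}\ \le\ \alpha\sup_{S,S'}\mathbb E\|\hat w-\hat w'\|\ \le\ 2\alpha. \tag{3}$$

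Upper bounds reduce to a negative moment of the output.

**Lemma 3.2.** *For SGD,*

$$\epsilon^\alpha_{uni}\le\frac{24\alpha\tau}{n}\,\sup_S\,\mathbb E\frac1{\|w_T\|+\eta}.$$

Appendix A contains the proofs of the lower bounds, and Appendix B those of the upper bounds for SGD.

## 4. Fixed initial point: The norm condition is necessary

If $\|w_0\|=K>\tau$, then $\|w_T\|\ge K-\tau$, and Lemma 3.2 recovers the bound of Lemire Paquin et al. (2023), up to a constant and without the factor $B$. Just below this threshold, no nontrivial bound survives.

**Theorem 4.1.** *Let $\tau\le n$, and let $w_0$ be any fixed vector of norm $K\le\max\{\tau-1,\tau/2\}$. Then*

$$\epsilon^\alpha_{uni}\asymp\alpha\min\{1,BT/n\}.$$

So the stability is of order $\alpha$ after one epoch, however small the learning rate is. One might try to repair this with a deterministic method that uses regularization or a data-dependent initial point. The next result shows that, in fixed dimension, no such method has vanishing stability if it learns even the simplest problems.

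**Theorem 4.2.** *Let $A$ be a deterministic algorithm. Suppose there is $\delta>0$ such that $\langle A(S),v\rangle>0$ whenever $v$ is a unit vector and all examples of $S$ are within distance $\delta$ of $v$. Then*

$$\epsilon^\alpha_{uni}\ge\frac{\alpha}{\sqrt{2\min\{n,d\}}}.$$

*Some algorithm satisfying this hypothesis has $\epsilon^\alpha_{uni}\le2\alpha/\sqrt{\min\{n,d\}}$.*

## 5. Random initial point

A training set cannot aim at a random initial point, but it can contract all directions at once. This gives our main lower bound. Define

$$\Lambda=\ln\Big(e+\frac{K^2}{\eta d}\Big),\qquad \Lambda'=\ln\Big(e+\frac{K^2}{\eta d^2}\Big).$$

**Theorem 5.1.** *Let $\tau\le n$, and let $w_0$ have any distribution with $\|w_0\|\le K\le1$.*

*(a) We have $\epsilon^\alpha_{uni}\ge c\alpha\min\{1,\tau/(n(K+\eta))\}$.*

*(b) If $\tau\ge80d\Lambda$, then*

$$\epsilon^\alpha_{uni}\ge c\alpha\min\Big\{1,\ \frac{\tau}{n\Lambda'}\sqrt{\frac{B}{\lambda d}}\Big\}.$$

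The training set in (b) contains every coordinate vector with both labels. It erases $w_0$ and leaves only sampling noise, of norm $O(\sqrt{\eta d})$. The next theorem shows that no training set does substantially more damage, for learning rates up to order $\sqrt{B/T}$.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $w_0$ be uniform on the sphere of radius $K>0$, and let $S$ be any training set.*

*(a) We have $\mathbb E\|w_T\|^{-1}\le6e^{\tau/(2d)}/K$.*

*(b) If $K\le1$ and $\lambda^2T/B\le\min\{1,c_0d\}$, then*

$$\mathbb E\frac1{\|w_T\|+\eta}\le C\Big(\frac1K+\sqrt{\frac B{\lambda d}}\Big),\qquad\text{and hence}\qquad \epsilon^\alpha_{uni}\le\frac{C\alpha\tau}n\Big(\frac1K+\sqrt{\frac B{\lambda d}}\Big).$$

Part (b) assumes nothing about margins, label noise or the spectrum of the data, and no noise is added to the algorithm. The idea behind it is that, at bounded margins, the curvature $q\,xx^\top$ of an example is comparable to the second moment $p^2xx^\top$ of its gradient. Contraction therefore comes with a proportional amount of noise, except in the one direction lost by centering the gradient.

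The two theorems, Lemma 3.2 and (3) combine as follows.

**Corollary 5.3.** *Let $w_0$ be uniform on the sphere of radius $K\le1$, and let $\tau\le n$.*

*(a) If $\tau\le d$ and $\eta\le K$, then $\epsilon^\alpha_{uni}\asymp\alpha\min\{1,\tau/(nK)\}$.*

*(b) If $\tau\ge80d\Lambda$, $\lambda^2T/B\le\min\{1,c_0d\}$ and $K^2/d^2\le\lambda/B\le K^2/d$, then*

$$\epsilon^\alpha_{uni}\asymp\alpha\min\Big\{1,\ \frac\tau n\sqrt{\frac B{\lambda d}}\Big\}.$$

*If instead $\lambda/B<K^2/d^2$, the same holds up to a factor $\Lambda'$.*

## 6. Learning rates and batch sizes

In the range of Corollary 5.3(b), the norm of the initial point has disappeared from the rate. For fixed $\tau$, the rate is governed by $\lambda/B$. Increasing the batch size harms stability, and increasing the learning rate in proportion restores it.

The lower bound also limits this benefit. The gain is only a square root. If $T$ rather than $\tau$ is fixed, the rate $(T/n)\sqrt{\lambda B/d}$ still increases with $\lambda$.

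As an example, take one pass with $B=1$, $T=n$, $\lambda=n^{-1/2}$ and $K=1$. The Euclidean bound is $O(n^{-1/2})$. From a fixed initial point, $\epsilon^\alpha_{uni}\asymp\alpha$. From a uniformly random direction, for large $n$ and $n^{1/4}\le d\le c\sqrt n/\ln n$,

$$\epsilon^\alpha_{uni}\asymp\alpha\,n^{-1/4}d^{-1/2}.$$

No other initial distribution in the unit ball improves this by more than a constant factor.

## 7. Conclusion

For logistic regression, the norm condition of Lemire Paquin et al. (2023) is essentially necessary when the initial point is fixed. A random initial direction removes it. In the ranges stated above, the effective norm is then $K$ for short runs and $\sqrt{\lambda d/B}$ for long ones.

Our lower bounds concern uniform stability and do not imply lower bounds on the test error. The constants in Theorem 5.2(b) are large and were not optimized. We leave open the factor $\Lambda'$, learning rates beyond $\sqrt{B/T}$, and the extension to homogeneous networks.

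## Appendix A. Proofs for the lower bounds

Let $e_1,\dots,e_d$ be an orthonormal basis, and write $w_{t,j}=\langle w_t,e_j\rangle$. The first lemma turns a small output norm into instability.

**Lemma A.1.** *Let $\tau\le n$. Suppose that $z_n=0$, that a fraction $\phi$ of $S$ lies in $\{\pm e_1,\pm e_2\}$, and that the other examples are orthogonal to $e_1$ and $e_2$. Suppose also that $\mathbb Ew_{t,j}^2\le17$ for $j=1,2$ and all $t$. Let $1\le T'\le T$ be an integer with $\phi\lambda T'\le2$, and put $m=\lambda T'/n$. Then*

$$\epsilon^\alpha_{uni}\ge\frac{c\,\alpha\,m}{m+\eta+\mathbb E\|w_T\|}.$$

**Proof:** For $j=1,2$, let $w^j_t$ be the run in which $z_n$ is replaced by $e_j$. It differs from $w_t$ only in coordinate $j$, so $w_t^j=w_t+\delta^j_te_j$. At time $t$, let $n_t$ count the slots that draw index $n$, and let $k_t$ count those that draw an example of $S$ in $\{\pm e_1,\pm e_2\}$. By (1) and induction, $\delta_t^j\ge0$ and

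$$(1-\eta k_t/4)\,\delta^j_t+\eta n_t\,p(w^j_{t,j})\ \le\ \delta^j_{t+1}\ \le\ \delta^j_t+\eta n_t.$$

In particular $\mathbb E\delta_t^j\le\tau/n\le1$. Moreover, both $\delta^1_T$ and $\delta^2_T$ are at least

$$\Delta=\eta\sum_{t=T-T'}^{T-1}n_tP_t\Pi_t,\qquad P_t=\min_jp(w^j_{t,j}),\qquad \Pi_t=\prod_{t<s<T}(1-\eta k_s/4).$$

The variables $P_t,n_t,\Pi_t$ depend respectively on the past, the present and the future, so they are independent. By (1) and Jensen's inequality,

$$\mathbb EP_t\ge\tfrac12\exp\big(-\mathbb E|w^1_{t,1}|-\mathbb E|w^2_{t,2}|\big)\ge c.$$

Also $\mathbb E\Pi_t\ge1-\phi\lambda T'/4\ge1/2$. Hence $\mathbb E\Delta\ge cm$.

On the other hand, $\Delta\le\eta N$, where $N=\sum_{t\ge T-T'}n_t$ is binomial with parameters $BT'$ and $1/n$. Thus $\mathbb E\Delta^2\le m^2+\eta m$. By (2), conditioning on the index of one slot changes $\mathbb E\|w_T\|$ by at most $2\eta$. Hence $\mathbb E[\Delta\|w_T\|]\le m(\mathbb E\|w_T\|+2\eta)$. With the convention $0/0=0$, Cauchy–Schwarz gives

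$$\mathbb E\frac{\Delta}{\Delta+\|w_T\|}\ge\frac{(\mathbb E\Delta)^2}{\mathbb E[\Delta(\Delta+\|w_T\|)]}\ge\frac{cm}{m+\eta+\mathbb E\|w_T\|}. \tag{4}$$

Write $w=w_T$, and choose $j\in\{1,2\}$ with $\langle\hat w,e_j\rangle^2\le1/2$. If $w\ne0$, then

$$\langle\hat w^j_T-\hat w,e_j\rangle=\int_0^{\delta_T^j}\frac{\|w\|^2-\langle w,e_j\rangle^2}{\|w+se_j\|^3}\,ds\ge\frac{\|w\|^2}2\int_0^{\Delta}\frac{ds}{(\|w\|+s)^3}\ge\frac14\,\frac{\Delta}{\Delta+\|w\|}.$$

If $w=0$ and $\Delta>0$, the left side is at least $1-1/\sqrt2>1/4$. In all cases, $\sum_{j=1,2}|\langle\hat w_T^j-\hat w,e_j\rangle|\ge\Delta/(4(\Delta+\|w\|))$. Now take expectations and use (3) and (4). ∎

**Proof of Theorem 4.1:** The upper bound follows from Lemma 3.2 and (3). For the lower bound, choose the basis so that $w_0=Ke_3$.

For $\gamma\in[0,1]$, consider the deterministic run $s_te_3$ in which every slot holds $-\gamma e_3$. If $\gamma=0$, then $s_T=K\ge0$. If $\gamma=1$, then $s_{t+1}=s_t-\lambda/\psi'(s_t)$, where $\psi(s)=s-e^{-s}$ is increasing and concave. Therefore

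$$\psi(s_T)\le\psi(K)-\tau\le\psi(0),$$

because $K+1-e^{-K}\le\min\{K+1,2K\}\le\tau$. So $s_T\le0$ in this case. By continuity, some $\gamma$ gives $s_T=0$.

For this $\gamma$, take $z_1=\dots=z_{n-1}=-\gamma e_3$ and $z_n=0$. By (2), $\mathbb E\|w_T\|\le2\eta BT/n=2\tau/n$. Lemma A.1, with $\phi=0$ and $T'=T$, gives

$$\epsilon^\alpha_{uni}\ge c\alpha\frac{\tau/n}{\tau/n+\eta}=c\alpha\frac{BT}{BT+n}.\qquad∎$$

**Proof of Theorem 4.2:** We may normalize the outputs of $A$. Put $k=\min\{n,d\}$. Triangulate the unit sphere with simplices of diameter less than $\delta$. Call the vertices $u_1,\dots,u_M$, and let $u_0=0$.

For $v$ in the unit ball, define a probability vector $\pi(v)$ as follows. Set $\pi_0=1-\|v\|$, and let $(\pi_1,\dots,\pi_M)$ be $\|v\|$ times the barycentric coordinates of $\hat v$. This vector is continuous in $v$ and has at most $d+1$ nonzero entries.

Cut $[0,1]$ into consecutive intervals $I_0,\dots,I_M$ of lengths $\pi_0,\dots,\pi_M$. Independently for each $i$, draw a uniform point of $[(i-1)/n,i/n]$, and set $z_i=u_j$ if it falls in $I_j$. There are at most $d$ interior cut points, so at most $k$ of the $z_i$ are random.

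The map $f(v)=\mathbb EA(S)$ is continuous, and $\langle f(v),v\rangle>0$ on the sphere. By Brouwer's theorem, such a map has a zero. At that zero, the Efron–Stein inequality gives

$$1=\mathbb E\|A(S)-\mathbb EA(S)\|^2\le\frac12\sum_i\mathbb E\|A(S)-A(S^{(i)})\|^2,$$

where $S^{(i)}$ is $S$ with $z_i$ resampled. At most $k$ terms are nonzero, so two neighbouring training sets have outputs at distance at least $\sqrt{2/k}$. Apply (3) with $z$ the unit vector along their difference.

For sharpness, split the coordinates into $k$ nonempty blocks, with projections $P_1,\dots,P_k$. Let $v_i=P_iz_i/\|P_iz_i\|$, or a fixed unit vector of block $i$ if $P_iz_i=0$. Output the unit vector $k^{-1/2}\sum_{i\le k}v_i$. One example moves it by at most $2/\sqrt k$. If all examples are within $\delta<1/(2k)$ of a unit vector $v$, then

$$\sum_i\langle v_i,v\rangle\ge\sum_i(\|P_iv\|-2\delta)\ge1-2k\delta>0.\qquad∎$$

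**Lemma A.2.** *Suppose that $e_j$ and $-e_j$ each form a fraction $f\le1/12$ of $S$, that the other examples are orthogonal to $e_j$, and that $|w_{0,j}|\le1$. Then*

$$\mathbb Ew_{t,j}^2\le2e^{-\lambda ft/10}\,\mathbb Ew_{0,j}^2+15\eta.$$

**Proof:** Given $w_{t,j}=u$, the increment $\xi$ of this coordinate satisfies

$$|\xi|\le1,\qquad\mathbb E\xi=-\lambda f\tanh(u/2),\qquad\mathbb E\xi^2\le\lambda^2f^2\tanh^2(u/2)+\lambda\eta f.$$

Let $V(u)=\cosh u-1$. For $|\xi|\le1$ we have $V(u+\xi)\le V(u)+\xi\sinh u+\frac34\xi^2\cosh u$. Also $\sinh u\tanh(u/2)=V(u)$ and $\cosh u\tanh^2(u/2)\le V(u)$. Hence

$$\mathbb EV(u+\xi)\le\big(1-\lambda f(1-\tfrac34\lambda f-\tfrac34\eta)\big)V(u)+\tfrac34\lambda\eta f\le\big(1-\tfrac{\lambda f}{10}\big)V(u)+\tfrac34\lambda\eta f.$$

Iterate this inequality. Then use $V(u)\ge u^2/2$, and $V(u)\le u^2$ for $|u|\le1$. ∎

**Proof of Theorem 5.1:** For (a), apply Lemma A.1 with $T'=T$ to the training set whose examples are all zero.

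For (b), order the basis so that $\mathbb E(w_{0,1}^2+w_{0,2}^2)\le2K^2/d$. Let $S$ contain:

- $\lceil10n\Lambda'/\tau\rceil$ copies of each of $\pm e_1,\pm e_2$;
- $\lfloor n/(4d)\rfloor$ copies of each of $\pm e_3,\dots,\pm e_d$;
- zeros in all remaining positions, including position $n$.

Recall that $n\ge\tau\ge80d\Lambda$ and $1\le\Lambda'\le\Lambda$. The frequencies of the first kind therefore lie between $10\Lambda'/\tau$ and $11\Lambda'/\tau\le11/240$. Those of the second kind lie between $1/(8d)$ and $1/(4d)$. They sum to less than $0.7$, so $S$ is well defined.

Lemma A.2 gives $\mathbb Ew_{t,j}^2\le17$ for all $t,j$, and

$$\mathbb E\|w_T\|^2\le4e^{-\Lambda'}K^2/d+2e^{-\Lambda}K^2+15\eta d\le21\eta d.$$

Take $T'=\lfloor T/(22\Lambda')\rfloor$. Since $T\ge240\Lambda'$, we have $T'\ge T/(25\Lambda')$. Since $\phi\le44\Lambda'/\tau$, we have $\phi\lambda T'\le2$. Lemma A.1 now gives $\epsilon^\alpha_{uni}\ge c\alpha m/(m+\sqrt{\eta d})$ with $m\ge\tau/(25n\Lambda')$. ∎

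## Appendix B. Proofs for the upper bounds

**Proof of Lemma 3.2:** Let $N$ be the number of slots that draw the replaced index. By (2), $\|w_T-w_T'\|\le2\eta N$. The outputs coincide if $N=0$. If $N\ge1$, then

$$\|\hat w_T-\hat w_T'\|\le2\min\Big\{1,\frac{2\eta N}{\|w_T\|}\Big\}\le\frac{8\eta N}{\|w_T\|+\eta}.$$

By (2), changing one index changes $(\|w_T\|+\eta)^{-1}$ by a factor of at most 3. Writing $N$ as a sum of indicators, we obtain

$$\mathbb E\frac N{\|w_T\|+\eta}\le\frac{3BT}n\,\mathbb E\frac1{\|w_T\|+\eta}.$$

The result follows from (3). ∎

Given the contents of the slots, let $F_t$ be the map that sends the iterate at time $t$ to the iterate at time $T$. Put $J_t=DF_t(w_t)$. Then $J_T=I$, $J_t=J_{t+1}(I-A_t)$ and $\|DF_t\|\le1$. In sums over slots $a$, the letter $t$ denotes the time of $a$.

**Proof of Theorem 5.2(a):** Fix the slots. Each step is injective, since it differs from the identity by a $\frac14$-Lipschitz map. Its Jacobian determinant is at least $1-\lambda/4\ge e^{-\lambda/3}$. So $F_0$ multiplies volumes by at least $e^{-\tau/3}$.

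For $r\le K$, let $E$ be the set of initial points with $\|F_0(w_0)\|\le r$. The set $\{sw:w\in E,\ 1-r/K\le s\le1\}$ has volume at least $\mathbb P(E)K^{d-1}r$ times that of the unit ball. It is mapped into the ball of radius $2r$. Therefore

$$\mathbb P(\|w_T\|\le r)\le(r/r_0)^{d-1},\qquad r_0=K(2^de^{\tau/3})^{-1/(d-1)}.$$

Since $d\ge3$,

$$\mathbb E\|w_T\|^{-1}=\int_0^\infty\mathbb P(\|w_T\|\le r)\,r^{-2}\,dr\le\frac2{r_0}\le\frac{6e^{\tau/(2d)}}K.\qquad∎$$

Part (b) needs three lemmas.

**Lemma B.1.** *Let the slots hold arbitrary vectors of the unit ball. Then $\eta\sum_aq_a\|J_{t+1}x_a\|^2\le d$, and $\|DF_t(y)-DF_t(y')\|\le\|y-y'\|$ for all $t,y,y'$.*

**Proof:** Consider a run started at time $t$ from any point $y$. Given a vector $u$, let $u_t=u$ and $u_{s+1}=(I-A_s)u_s$. Define $u'_s$ from $u'$ in the same way, and let $v_s=J_s^\top v$. Since $\|(I-A_s)h\|^2\le\|h\|^2-h^\top A_sh$ for all $h$, telescoping gives

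$$\sum_su_s^\top A_su_s\le\|u\|^2,\qquad\sum_sv_{s+1}^\top A_sv_{s+1}\le\|v\|^2.$$

Summing the second inequality over an orthonormal basis of vectors $v$ proves the first claim. By the chain rule,

$$\langle v,D^2F_t(y)[u,u']\rangle=-\eta\sum_{s\ge t}\sum_bq'(\langle w_s,x_{s,b}\rangle)\,\langle v_{s+1},x_{s,b}\rangle\langle u_s,x_{s,b}\rangle\langle u'_s,x_{s,b}\rangle.$$

Use $|q'|\le q$, $|\langle u'_s,x_{s,b}\rangle|\le\|u'\|$ and Cauchy–Schwarz. The two inequalities above then bound this expression by $\|v\|\|u\|\|u'\|$. ∎

Let $\mathbb E_x$ denote the average over $x\in S$. Put $\Sigma=\mathbb E_xxx^\top$ and $g=-\nabla L_S$. Let $\bar w_{t+1}=\bar w_t+\lambda g(\bar w_t)$ be full gradient descent.

**Lemma B.2.** *We have $\|\bar w_t-\bar w_T\|\le\|\bar w_0-\bar w_T\|$ for all $t\le T$, and*

$$\sum_{t<T}\lambda(1+\lambda t)\|g(\bar w_t)\|^2\le2L_S(\bar w_0)+\|\bar w_0-\bar w_T\|^2.$$

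**Proof:** Smoothness gives $L_S(\bar w_{t+1})\le L_S(\bar w_t)-\frac\lambda2\|g(\bar w_t)\|^2$. Hence $\sum_t\lambda\|g(\bar w_t)\|^2\le2L_S(\bar w_0)$. Together with convexity, the same inequality gives

$$\|\bar w_t-\bar w_T\|^2-\|\bar w_{t+1}-\bar w_T\|^2\ge2\lambda\big(L_S(\bar w_{t+1})-L_S(\bar w_T)\big)\ge\lambda^2\sum_{t<s<T}\|g(\bar w_s)\|^2.$$

The right side is nonnegative, which proves the first claim. Summing over $t$ proves the second. ∎

The next lemma uses McDiarmid's inequality (see Boucheron et al., 2013). It states that if changing any one of $N$ independent arguments changes $f$ by at most $\rho$, then $\mathbb P(f>\mathbb Ef+u)\le e^{-2u^2/(N\rho^2)}$.

**Lemma B.3.** *Let $\eta\tau\le1$. Fix $w_0=\bar w_0$ and put $\delta_t=w_t-\bar w_t$.*

*(a) With probability at least $1-\eta$, we have $\|\delta_T\|\le1+\sqrt{2\ln(1/\eta)}$.*

*(b) Suppose that $\eta$ is below a sufficiently small absolute constant and that $\max_t\|\bar w_t\|\le\frac14\ln(1/\eta)$. Then, with probability at least $1-\eta^2$, for all $t\le T$,*

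$$\|\delta_t\|^2+\sum_{s<t}\lambda\|g(w_s)-g(\bar w_s)\|^2\le8\eta\tau+\eta^{1/4}\le9. \tag{5}$$

**Proof:** Let $H_t$ be the average Hessian of $L_S$ on the segment from $\bar w_t$ to $w_t$, so that $0\preceq H_t\preceq\Sigma/4$. Put $\gamma_t=\delta_t^\top H_t\delta_t$ and $\tilde\delta_t=(I-\lambda H_t)\delta_t$. Then

$$\|\tilde\delta_t\|^2\le\|\delta_t\|^2-\lambda\gamma_t,\qquad\|g(w_t)-g(\bar w_t)\|^2\le\gamma_t/4,\qquad\|\Sigma^{1/2}\tilde\delta_t\|\le\tfrac54\|\Sigma^{1/2}\delta_t\|.$$

Write $\delta_{t+1}=\tilde\delta_t+\xi_t$. Given the past, $\xi_t$ is a sum of $B$ independent centered vectors, each with norm at most $2\eta$ and covariance at most $\eta^2\Sigma$. Hence $\mathbb E\|\xi_t\|^2\le\lambda\eta$ and $\mathbb E\|\delta_T\|^2\le\eta\tau\le1$. Part (a) follows from (2) and McDiarmid's inequality.

For (b), put $\kappa=\eta^{-1/2}$, and condition on a past with $\|\delta_t\|\le3$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, applied to each summand, gives

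$$\mathbb Ee^{4\kappa\langle\tilde\delta_t,\xi_t\rangle}\le\exp\big(16\lambda\,\tilde\delta_t^\top\Sigma\tilde\delta_t\big).$$

McDiarmid's inequality gives $\mathbb P(\|\xi_t\|>\sqrt{\lambda\eta}(1+u))\le e^{-u^2/2}$. Thus $\mathbb Ee^{\|\xi_t\|^2/(8\lambda\eta)}\le2e^{1/4}<e$, and Jensen's inequality gives $\mathbb Ee^{2\kappa\|\xi_t\|^2}\le e^{16\kappa\lambda\eta}$.

The segment from $\bar w_t$ to $w_t$ lies in the ball of radius $\frac14\ln(1/\eta)+3$, so (1) gives $H_t\succeq c\eta^{1/4}\Sigma$. For small $\eta$ it follows that $8\tilde\delta_t^\top\Sigma\tilde\delta_t\le\kappa\gamma_t/2$. By Cauchy–Schwarz,

$$\mathbb Ee^{\kappa\|\delta_{t+1}\|^2}\le\exp\big(\kappa(\|\delta_t\|^2-\lambda\gamma_t/2+8\lambda\eta)\big).$$

Therefore the process $\exp\big(\kappa(\|\delta_t\|^2+\frac\lambda2\sum_{s<t}\gamma_s-8\lambda\eta t)\big)$, stopped when $\|\delta_t\|$ first exceeds 3, is a nonnegative supermartingale that starts at 1. By the maximal inequality, it stays below $\eta^{-2}$ with probability at least $1-\eta^2$. For small $\eta$ we have $2\sqrt\eta\ln(1/\eta)\le\eta^{1/4}$. On this event, (5) thus holds up to and including the stopping time, and so the process is never stopped. ∎

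**Proof of Theorem 5.2(b):** The hypothesis reads $\eta\tau\le\min\{1,c_0d\}$. We will choose absolute constants $\theta\le1/4$, and then $c_0$, $\eta_0\le\theta$ and $\tau_0$. If $\eta>\eta_0$, the claim is trivial because $K\le1$. If $\tau<\tau_0$, it follows from part (a). So assume that $\eta\le\eta_0$ and $\tau\ge\tau_0$.

*Step 1: Reduction to bounded trajectories.* Let $\varrho$ be the norm of the $T$-th iterate of gradient descent started at the origin. By Lemma B.2 and nonexpansiveness, gradient descent started at $w_0$ satisfies

$$\|\bar w_T\|\ge\varrho-1,\qquad\max_t\|\bar w_t\|\le2\varrho+1.$$

If $\varrho\ge\frac1{10}\ln(1/\eta)$, Lemma B.3(a) gives $\|w_T\|\ge1$ with probability at least $1-\eta$, provided that $\eta_0$ is small. If $5\le\varrho<\frac1{10}\ln(1/\eta)$, Lemma B.3(b) gives the same conclusion. In both cases $\mathbb E(\|w_T\|+\eta)^{-1}\le2$, and we are done.

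We may therefore assume that $\varrho<5$. Let $G$ be the event that (5) holds for all $t$. Then $\mathbb P(G^c)\le\eta^2$, and on $G$ we have $\|w_t\|\le14$ for all $t$.

*Step 2: A trace identity.* Define

$$\omega(w)=\big(\|w\|^2+\eta^2/\theta^2\big)^{-1/2},\qquad X(w)=\omega(w)\,w,\qquad\omega_T=\omega(w_T).$$

Direct differentiation gives

$$\|X\|\le1,\qquad\|DX\|\le\omega,\qquad\operatorname{tr}DX\ge(d-1)\omega,\qquad\|D^2X\|\le6\omega^2.$$

Moreover, $\eta\omega\le\theta$ and $1/\omega$ is 1-Lipschitz. Hence $\omega$ changes by a factor of at most 2 over a distance $2\eta$. Since $(\|w\|+\eta)^{-1}\le\omega(w)/\theta$, it suffices to bound $\mathbb E\omega_T$.

Let $M_t=(I-\lambda\Sigma)^{T-t}$. Telescoping the products $J_tM_t$ gives

$$I=J_0M_0+\sum_{t<T}J_{t+1}(\lambda\Sigma M_{t+1}+A_tM_t).$$

Multiply by $DX(w_T)$ and take traces. With $\Psi_t=D(X\circ F_{t+1})$, we obtain

$$(d-1)\,\omega_T\le\operatorname{tr}\big(DX(w_T)J_0M_0\big)+\sum_aY_a, \tag{6}$$

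where

$$Y_a=\eta\,\mathbb E_x\langle M_{t+1}x,\Psi_t(w_{t+1})x\rangle+\eta\,q_a\langle M_tx_a,\Psi_t(w_{t+1})x_a\rangle.$$

The first term on the right of (6) is $\operatorname{div}V(w_0)$, where $V(w)=M_0X(F_0(w))$. The divergence theorem on the sphere states that

$$\mathbb E\big[\operatorname{div}V(w_0)-\hat w_0^\top DV(w_0)\hat w_0\big]=\frac{d-1}K\,\mathbb E\langle V(w_0),\hat w_0\rangle.$$

Since $\|V\|\le1$ and $\|DV(w_0)\|\le\omega_T$, it gives

$$\mathbb E\operatorname{tr}\big(DX(w_T)J_0M_0\big)\le d/K+\mathbb E\omega_T. \tag{7}$$

Put $\mu_t^2=\mathbb E_x\|M_{t+1}x\|^2$ and $\nu_t=\|M_{t+1}\Sigma^{1/2}\|$, so that $\nu_t\le\mu_t\le1$. The eigenvalues of $\Sigma$ lie in $[0,1]$, and diagonalizing $\Sigma$ shows that

$$\sum_{t<T}\lambda\mu_t^2\le d,\qquad\nu_t^2\le\frac1{1+\lambda(T-1-t)}. \tag{8}$$

*Step 3: Integration by parts in one slot.* Fix a slot $a$ at time $t$. Condition on $w_0$ and on all other slots, and write $\mathbb E_a$ for the remaining expectation. This fixes $w_t$ and $F_{t+1}$. If $\|w_t\|>14$, we only use $|Y_a|\le2\eta\omega_T$. Suppose now that $\|w_t\|\le14$.

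Abbreviate $p_x=p(\langle w_t,x\rangle)$ and $q_x=q(\langle w_t,x\rangle)$. If the slot holds $x$, the next iterate is $y^x=y^0+\eta p_xx$, where $y^0$ corresponds to the zero vector. Put

$$w^x=F_{t+1}(y^x),\qquad J^x=DF_{t+1}(y^x),\qquad R(x)=\omega(w^x)\big(\theta\|J^xx\|+\eta\big).$$

If $\|y-y^0\|\le\eta$, then $\|y-y^x\|\le2\eta$. Write

$$\Psi_t(y)-\Psi_t(y^x)=\big(DX(F_{t+1}(y))-DX(w^x)\big)J^x+DX(F_{t+1}(y))\big(DF_{t+1}(y)-J^x\big).$$

The first bracket has norm at most $6(2\omega(w^x))^2\cdot2\eta\le48\theta\,\omega(w^x)$. By Lemma B.1, the second summand has norm at most $4\eta\,\omega(w^x)$. Thus $\|(\Psi_t(y)-\Psi_t(y^x))x\|\le48R(x)$. Applying this to both $y$ and $y^0$ gives

$$\Psi_t(y)x=\Psi_t(y^0)x+O(R(x))\qquad\text{whenever }\|y-y^0\|\le\eta. \tag{9}$$

Integrating (9) along the segment from $y^0$ to $y^x$ gives

$$X(w^x)-X(w^0)=\eta p_x\big[\Psi_t(y^0)x+O(R(x))\big]. \tag{10}$$

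Now define

$$h_t(x)=\frac{(M_{t+1}+q_xM_t)x}{p_x},\qquad\bar h_t=\mathbb E_xh_t(x).$$

These depend on the run only through $w_t$. By (1), $p_x\ge c$, so $\|h_t(x)\|\le C\|M_{t+1}x\|$. For a unit vector $v$,

$$|\langle v,\bar h_t\rangle|\le C\,\mathbb E_x\big(|\langle M_{t+1}v,x\rangle|+|\langle M_tv,x\rangle|\big)\le C\nu_t,$$

so $\|\bar h_t\|\le C\nu_t$. By (9),

$$\mathbb E_aY_a=\eta\,\mathbb E_x\langle p_xh_t(x),\Psi_t(y^0)x\rangle+O\big(\eta\,\mathbb E_x[\|M_{t+1}x\|R(x)]\big).$$

Since $h_t-\bar h_t$ has mean zero and $\mathbb E_x[p_xx]=g(w_t)$, equation (10) gives

$$\begin{aligned}\mathbb E_x\langle h_t(x)-\bar h_t,X(w^x)\rangle={}&\eta\,\mathbb E_x\langle p_xh_t(x),\Psi_t(y^0)x\rangle-\eta\langle\bar h_t,\Psi_t(y^0)g(w_t)\rangle\\&+O\big(\eta\,\mathbb E_x[(\|M_{t+1}x\|+\mu_t)R(x)]\big).\end{aligned}$$

The leading terms of the last two displays coincide. To bound the errors, use

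$$(\|M_{t+1}x\|+\mu_t)(\theta\|J^xx\|+\eta)\le\theta\big(\|M_{t+1}x\|^2+\mu_t^2+\|J^xx\|^2\big)+\eta^2/\theta.$$

All the values $\omega(w^x)$, including $\omega(w^0)$, are within a factor 2 of each other. Therefore $\|\Psi_t(y^0)\|\le2\mathbb E_a\omega_T$ and $\mathbb E_x[\omega(w^x)\|M_{t+1}x\|^2]\le2\mu_t^2\,\mathbb E_a\omega_T$. Including the case $\|w_t\|>14$, we conclude that

$$\mathbb E_aY_a\le\mathbb E_a\langle Z_a,X(w_T)\rangle+C_1\eta\,\mathbb E_a[\omega_TQ_a]. \tag{11}$$

Here $C_1$ is an absolute constant that does not depend on $\theta$, and

$$Z_a=\mathbf 1\{\|w_t\|\le14\}\,\big(h_t(x_a)-\bar h_t\big),$$

$$Q_a=\nu_t\|g(w_t)\|+\theta\mu_t^2+\theta\|J_{t+1}x_a\|^2+\eta^2/\theta+\mathbf 1\{\|w_t\|>14\}.$$

*Step 4: Summation.* When the slots are ordered by time, the $Z_a$ are martingale differences. By (8), $\mathbb E\|\sum_aZ_a\|^2\le CB\sum_t\mu_t^2\le Cd/\eta$. Put $Q=\eta\sum_aQ_a$. Combining (6), (7) and (11) gives

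$$(d-2)\,\mathbb E\omega_T\le d/K+C\sqrt{d/\eta}+C_1\mathbb E[\omega_TQ]. \tag{12}$$

We always have $Q\le5\tau$ and $\omega_T\le1/\eta$. Hence $\mathbb E[\omega_TQ\mathbf 1_{G^c}]\le5\eta\tau\le5$.

It remains to bound $Q$ on $G$. By Cauchy–Schwarz, (5) and (8),

$$\sum_t\lambda\nu_t\|g(w_t)-g(\bar w_t)\|\le\sqrt{d(8\eta\tau+\eta^{1/4})}.$$

Since $\|w_0\|\le1$ and $\|\bar w_T\|\le11$, Cauchy–Schwarz, Lemma B.2 and (8) give

$$\sum_t\lambda\nu_t\|g(\bar w_t)\|\le C\Big(\sum_t\frac\lambda{(1+\lambda t)(1+\lambda(T-1-t))}\Big)^{1/2}\le C\sqrt{\frac{\ln\tau}\tau}.$$

On $G$, the indicators in $Q$ vanish and $q_a\ge e^{-14}/4$. Lemma B.1 then gives $\eta\sum_a\|J_{t+1}x_a\|^2\le Cd$. Using (8) and $\eta\tau\le\min\{1,c_0d\}$, we find that on $G$

$$Q\le Cd\Big(\theta+\sqrt{c_0}+\eta_0^{1/8}+\frac{\eta_0}\theta+\sqrt{\frac{\ln\tau_0}{\tau_0}}\Big),$$

where $C$ does not depend on $\theta,c_0,\eta_0,\tau_0$. Choose $\theta$ first, and then $c_0,\eta_0,\tau_0$, so that $C_1Q\le d/6$ on $G$. Since $d-2\ge d/3$, inequality (12) becomes

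$$\frac d6\,\mathbb E\omega_T\le\frac dK+C\sqrt{\frac d\eta}+5C_1.$$

As $K\le1$, this gives $\mathbb E\omega_T\le C(1/K+1/\sqrt{\eta d})$. The stability bound follows from Lemma 3.2. ∎

## References

Azrieli, Y., Shmaya, E., 2013. Lipschitz games. Math. Oper. Res. 38, 350–357.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press.

Bousquet, O., Elisseeff, A., 2002. Stability and generalization. J. Mach. Learn. Res. 2, 499–526.

Chase, Z., Moran, S., Yehudayoff, A., 2023. Replicability and stability in learning. arXiv:2304.03757.

Chichilnisky, G., 1980. Social choice and the topology of spaces of preferences. Adv. Math. 37, 165–176.

Dieuleveut, A., Durmus, A., Bach, F., 2020. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist. 48, 1348–1382.

Driver, B.K., 1997. Integration by parts for heat kernel measures revisited. J. Math. Pures Appl. 76, 703–737.

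Hardt, M., Recht, B., Singer, Y., 2016. Train faster, generalize better: Stability of stochastic gradient descent, in: ICML 2016, pp. 1225–1234.

Hoffer, E., Hubara, I., Soudry, D., 2017. Train longer, generalize better: closing the generalization gap in large batch training of neural networks, in: NeurIPS 2017, pp. 1731–1741.

Jastrzębski, S., Kenton, Z., Arpit, D., Ballas, N., Fischer, A., Bengio, Y., Storkey, A., 2017. Three factors influencing minima in SGD. arXiv:1711.04623.

Lemire Paquin, A., Chaib-draa, B., Giguère, P., 2023. Stability analysis of stochastic gradient descent for homogeneous neural networks and linear classifiers. Neural Networks 164, 382–394.

Ma, W., Sui, Y., Teng, J., Wang, B., Xu, J., Yang, J., 2026. Generalization bounds of stochastic gradient descent in homogeneous neural networks. arXiv:2602.22936.

Mandt, S., Hoffman, M.D., Blei, D.M., 2017. Stochastic gradient descent as approximate Bayesian inference. J. Mach. Learn. Res. 18(134), 1–35.

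Nikolakakis, K.E., Karbasi, A., Kalogerias, D., 2023. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247.

Wang, F.-Y., 2014. Integration by parts formula and shift Harnack inequality for stochastic equations. Ann. Probab. 42, 994–1019.

Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C., Goswami, M., 2022. Stability of SGD: Tightness analysis and improved bounds, in: UAI 2022. arXiv:2102.05274.
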